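# Sharp Guarantees for Local Descent from Neighbourhood Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the benefit predicted by Wallace's level model of local descent is obtained by the real algorithm, which can stop at a local optimum. The question is answered for symmetric neighbourhood operators, in the worst case over all landscapes with prescribed statistics. The probabilities used by the model guarantee at most a factor of two over blind search, whatever the algorithm. They omit the mismatch, within a cost level, between the points where improving moves arrive and the points from which they depart.

Firstly, we prove that two recursions on these mismatches give exactly the least and greatest probability of reaching the optimum from the start of a random improving move at a given cost. Secondly, we measure each mismatch by an angle. If the angles along every descent sum to at most a constant below $\pi/2$, then from such a start the predicted number of steps is achieved, up to a constant factor, with constant probability. The value $\pi/2$ is best possible. For landscapes with the level probabilities of OneMax and angles at most $c/n$, the best guarantee changes at $c=\pi$ from $O(n\log n)$ evaluations to exponentially many.

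Cliques in random graphs are analysed as an example. Finally, a linear program gives the best success probability per start that can be guaranteed from the distribution of complete lists of neighbouring costs.

## 1 Introduction

### 1.1 Local descent and its level model

Local descent tries random neighbours of the current point and moves to the first one that is better. Wallace [1] models it using the probability $p(k)$ that a point has cost $k$, and the probability $pn(k,j)$ that a neighbour of such a point has cost $j$. These determine an expected number of steps, $steps(k)$, from cost $k$ to the optimum. He gives conditions, chiefly Neighbours' Similar Fitness (NSF), under which $steps(k)$ is no greater than the expected cost of blind search.

The model treats every point as an average point of its cost, so by design it has no local optima. This leads to our question: *how unlike each other can points of equal cost be before $steps(k)$ ceases to say anything about the real descent?*

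### 1.2 Arrivals and departures

Choose an improving move at random from the whole landscape. It tends to start at a point with many better neighbours, and to finish at a point with many worse ones. Each cost level therefore has a distribution of departures and distributions of arrivals. When they agree, one random improving move leads into the next, and the model is correct. When they disagree, small differences can accumulate until every descent is led to a local optimum.

The disagreement is a statistic of single neighbourhoods. Its definition does not refer to paths or basins of attraction.

### 1.3 Goal of this paper

Our goal is to determine exactly what such statistics guarantee. Section 4 gives the extreme success probabilities of descent, and Section 5 gives the threshold $\pi/2$. Section 6 treats cliques, and Section 7 treats searches that accept worse neighbours.

The positive results hold on every landscape with a symmetric operator and the given statistics. The matching lower bounds use operators constructed for the purpose, with no restriction on neighbourhood size or connectivity. They do not limit an algorithm that exploits a particular operator, such as bit flips.

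## 2 Related Work

NSF was introduced by Wallace and Aleti [2]. Wallace's later paper [3] combines descent with blind search and observes that a level satisfying its hypotheses may contain local optima. Those hypotheses are again averages over levels. The joint distribution of neighbouring costs is also studied as the fitness cloud [4]. Jansen [5] showed by examples that summary statistics can misjudge difficulty. We compute the exact worst case for every value of our statistics.

The fitness-level method [6, 7] obtains upper bounds on running time from the least probability of leaving a level. For local descent, one local optimum makes that probability zero. Aldous and Vazirani [8] allow dead ends in trees, but their imbalance parameter depends on the probabilities of reaching distant levels.

The closest general results concern aggregated Markov chains [9]. Michel and Siegle [10] bound the aggregation error by a sum of one-step errors in the $\ell_1$ norm. Here that approach corresponds to replacing each curve of Section 3.2 by a line of slope one below it. It gives nothing once the errors sum to one, as they do for cliques.

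Two tools are borrowed. Our curves are reflected trade-off functions from hypothesis testing, and Dong, Roth and Su [11] compose such functions along a chain to analyse group privacy. Our angle is Bhattacharyya's [12], and adding angles step by step is familiar from quantum search bounds [13]. To our knowledge, the resulting guarantees for descent, and the landscapes that attain them, are new.

## 3 Properties needed for descent to follow the model

### 3.1 Definitions

- A *landscape* is a finite set $S$, an integer cost $f$ with minimum $0$, and a symmetric stochastic matrix $P$ with rational entries. A random neighbour of $x$ is $y$ with probability $P(x,y)$. Any regular undirected graph gives an example.
- $\mathbb E$ is the average over $S$, and $1_k$ is the indicator of cost $k$. Only costs that occur are considered.
- $a_j(x)$ is the probability that a neighbour of $x$ has cost $j$, and $a(x)=\sum_{j<f(x)}a_j(x)$. A *local optimum* has $f(x)>0$ and $a(x)=0$. The *profile* of $x$ is $(f(x),a_0(x),a_1(x),\ldots)$.
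- The *table* is $q(k,j)=\mathbb E[1_ka_j]=p(k)\,pn(k,j)$. It is symmetric, and carries the same information as $p$ and $pn$.
- $q^<(k)=\sum_{j<k}q(k,j)$. We assume that $q^<(k)>0$ for $k>0$, so that the model is defined. A *move* is a pair $k>j$ with $q(k,j)>0$, and $\nu(k,j)=q(k,j)/q^<(k)$. Sums involving $\nu$ run over moves.
- $T$ is the number of neighbours that descent tries before reaching cost $0$, with $T=\infty$ if it reaches a local optimum. We write $h(x)=\Pr_x(T<\infty)$.
- $\beta$ is the fraction of points joined to a point of cost $0$ by a path of neighbours. Clearly $\mathbb Eh\le\beta$.

In this notation Wallace's quantities are $blind=1/p(0)$, $imp(k)=p(k)/q^<(k)$, and

$$steps(0)=0,\qquad steps(k)=imp(k)+\sum_j\nu(k,j)\,steps(j).$$

Statements about a single descent also apply to a problem class, regarded as the disjoint union of its problems.

### 3.2 Transfer curves

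**Definition 1.** The *departure distribution* at cost $j>0$ and the *arrival distribution* of a move $(k,j)$ are given by

$$D_j(g)=\frac{\mathbb E[1_j\,a\,g]}{q^<(j)},\qquad A_{kj}(g)=\frac{\mathbb E[1_j\,a_k\,g]}{q(k,j)}.$$

To sample $D_j$, draw a point of cost $j$ and one neighbour, and keep the point if the neighbour is better.

**Definition 2.** The *transfer curve* of a move with $j>0$ is

$$C_{kj}(s)=\min\{A_{kj}(g)\ :\ g:S\to[0,1],\ D_j(g)=s\},\qquad 0\le s\le1.$$

We put $C_{k0}(s)=s$, and $C^+_{kj}(s)=C_{kj}(1)-C_{kj}(1-s)$ for every move.

Thus points that supply a share $s$ of the departures receive at least a share $C_{kj}(s)$ of the arrivals.

The minimum is found by taking the points with $a>0$ in increasing order of $a_k/a$. Each contributes a segment whose width is its departure probability and whose rise is its arrival probability. Hence the curve is convex, nondecreasing and piecewise linear with rational vertices, and has $C(0)=0$ and $C(1)\le1$. We call any such function *admissible*. The shortfall $1-C_{kj}(1)$ is the share of arrivals at local optima.

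Applying Definition 2 to $1_{\{a>0\}}-g$ gives

$$A_{kj}(g)\le C^+_{kj}(D_j(g))\quad\text{if } g:S\to[0,1] \text{ vanishes at local optima}.\tag{1}$$

For each value of $D_j(g)$, some such $g$ gives equality.

**Definition 3.** The *angle* $\theta(k,j)\in[0,\pi/2]$ of a move with $j>0$ is given by

$$\cos\theta(k,j)=\sum_x\sqrt{A_{kj}(x)D_j(x)}=\int_0^1\sqrt{C_{kj}'(s)}\,ds.$$

We put $\theta(k,0)=0$. The *total angle* $\Theta(k)$ is the largest sum of angles along a sequence of moves from $k$ to $0$.

The table, curves and angles are all determined by the distribution of profiles.

## 4 Probability of Reaching the Optimum

### 4.1 A model in which descent can fail

Starting from $\sigma(0)=\sigma^+(0)=\sigma_t(0)=1$, where $t>0$ is a time limit, define

$$\sigma(k)=\sum_j\nu(k,j)\,C_{kj}(\sigma(j)),\qquad \sigma^+(k)=\sum_j\nu(k,j)\,C^+_{kj}(\sigma^+(j)),$$

$$\sigma_t(k)=\max\Big\{0,\ \sum_j\nu(k,j)\,C_{kj}(\sigma_t(j))-\frac{imp(k)}t\Big\},$$

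$$G=q(0,0)+2\sum_{k>0}q^<(k)\,\sigma(k).$$

If every curve is the identity, then $\sigma_t(k)=1-steps(k)/t$ for large $t$. Wallace's recursion is therefore a special case.

**Theorem 1 (Bounds on descent).** *Assuming that descent starts from $D_k$, it follows that*

$$\sigma(k)\le\Pr(T<\infty)\le\sigma^+(k),\qquad \Pr(T<t)\ge\sigma_t(k).$$

*Assuming that it starts from a uniformly random point, it follows that*

$$\Pr(T<\infty)\ge G,\qquad \Pr(T<t)\ge\sum_{k>0}q^<(k)\,\sigma_t(k).$$

The proof is in Appendix A.

### 4.2 The bounds are attained

**Theorem 2 (Extremal landscapes).** *Assuming that $q$ is the table of a landscape, and that an admissible curve is given for every move with $j>0$, it follows that there are two landscapes with exactly this table and these curves such that:*

1. *in the first, $D_k(h)=\sigma(k)$ for all $k>0$, and $\mathbb Eh=\beta=G$;*
2. *in the second, $D_k(h)=\sigma^+(k)$ for all $k>0$.*

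In the first landscape, descent fails only from points that have no path to the optimum. This yields a bound for all algorithms.

**Lemma 3.** *Given a landscape and $\varepsilon>0$, there is a problem class, with a fixed and known search space and operator, in which every problem has the same profile distribution as the landscape. On this class every black-box algorithm needs on average at least $1/\beta-\varepsilon$ evaluations to find cost $0$.*

Both proofs are in Appendix B.

Restarting descent from uniform points takes at most $1/G$ starts on average. By Theorem 2 and Lemma 3, no algorithm can guarantee fewer than $1/G$ *evaluations* from the table and curves. In this worst-case sense, restarted descent is optimal up to the cost of a single descent.

### 4.3 What the table alone guarantees

We always have $q^<(k)\sigma(k)\ge q(k,0)$, with equality if all curves with $j>0$ are zero. Substituting into $G$ gives the following.

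**Corollary 4.** *Among landscapes with a given table, the least probability that descent from a uniform point succeeds is exactly*

$$(2-pn(0,0))\,p(0).$$

*From the table alone, no algorithm can guarantee fewer than $blind/2$ expected evaluations.*

Consider the table of OneMax:

$$p(k)=\binom nk2^{-n},\qquad pn(k,k-1)=\frac kn,\qquad pn(k,k+1)=1-\frac kn.$$

Its only nonzero NSF weights are $r(k,1)=1/(p(k-1)+p(k+1))$, and normality reduces to $k\le n/2$. For large $n$ it satisfies the conditions of the descent theorem of [1] at all $k\le n/4$. Moreover $steps(k)\le n(1+\ln n)$ for every $k$. Yet there is a landscape with this table on which descent fails from every point of cost at least $2$.

This does not contradict [1], whose theorem concerns the recursion for $steps$. It shows that no condition on $p$ and $pn$ alone transfers a large predicted benefit to real search.

## 5 Number of Steps

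### 5.1 The right-angle threshold

**Theorem 5.** *Assuming that $\Theta(k)<\pi/2$ and that descent starts from $D_k$, it follows that*

$$\Pr(T<\infty)\ge\sigma(k)\ge\cos^2\Theta(k),$$

$$\Pr(T<t)\ge\sigma_t(k)\ge1-\sin\Theta(k)-\frac{steps(k)}t.$$

Suppose each descent is abandoned after $2\,steps(k)/(1-\sin\Theta(k))$ trials and restarted from $D_k$. Apart from drawing the starting points, the expected number of trials is then at most

$$\frac{4\,steps(k)}{(1-\sin\Theta(k))^2}.$$

The loss relative to the model depends only on the total angle.

For the converse, write

$$F_b(s)=\cos^2\min\{\pi/2,\ b+\arccos\sqrt s\}.$$

**Theorem 6.** *Fix a table and bounds $b(k,j)\in[0,\pi/2]$, with $b(k,0)=0$. Compute $\sigma^*$ and $G^*$ like $\sigma$ and $G$, with $F_{b(k,j)}$ in place of $C_{kj}$. Over landscapes with this table and $\theta\le b$, the infimum of $D_k(h)$ is $\sigma^*(k)$. The infimum of both $\mathbb Eh$ and $\beta$ is $G^*$.*

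Both proofs are in Appendix C. If every move lowers the cost by one, then

$$\sigma^*(k)=\cos^2\min\Big\{\frac\pi2,\ \sum_{j=1}^{k-1}b(j+1,j)\Big\}.$$

For every such table, the guarantee vanishes exactly at a right angle.

### 5.2 An example on bit strings

Equality also occurs with an ordinary operator. Let $K\ge2$, and let $Z\subset\{0,1\}^n\setminus\{0\}$ be such that the points of $Z\cup\{0\}$ are more than $2K$ apart. Use single flips and the cost

$$f(x)=\min\{|x|,\ 1+\operatorname{dist}(x,Z),\ K\}.$$

There is one cone around the optimum and one around each local optimum in $Z$. Descent stays in its cone, so counting improving moves gives

$$D_k(h)=\Big(1+|Z|\,\frac{k-1}{n-k+1}\Big)^{-1},\qquad1\le k\le K.$$

A level $0<k<K$ has one profile in the optimal cone and one in the other cones. Also $A_{k+1,k}(h)=D_{k+1}(h)\le D_k(h)$. Definition 3 therefore gives

$$\theta(k+1,k)=\arccos\sqrt{D_{k+1}(h)}-\arccos\sqrt{D_k(h)}.$$

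Summing shows that $D_k(h)=\cos^2\Theta(k)$ exactly.

### 5.3 A benchmark with a sharp transition

Let $H$ denote binary entropy.

**Corollary 7.** *Fix $c>0$. Consider the landscapes with the OneMax table and all angles at most $c/n$, as $n\to\infty$.*

1. *If $c<\pi$, descent with uniform restarts and a suitable time limit takes $O(n\log n)$ expected evaluations on all of them.*
2. *If $c>\pi$, the least expected number of evaluations that any algorithm can guarantee on all of them is*
$$2^{(1-H(\pi/(2c)))\,n+O(\log n)}.$$
*Restarted descent achieves this bound.*

The proof is in Appendix C.

These angles are small. Suppose that at cost $n/2$, half the points have $a=\frac12+\delta$ and half have $a=\frac12-\delta$. The angle is then $\arcsin 2\delta$, so the transition corresponds to $\delta\approx\pi/(2n)$.

## 6 Testing the Curves on a Combinatorial Problem

The curves can remain informative far beyond a right angle. Fix $0<\varepsilon<1$ and put $m=\lfloor(1+\varepsilon)\log_2n\rfloor$. A point is a graph on $n$ labelled vertices together with a clique $U$ of at most $m$ vertices. Its cost is $m-|U|$. A neighbour is obtained by choosing a random vertex and adding it to $U$ or removing it. If the result is not a point, nothing changes.

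Descent from $D_m$ is the random greedy algorithm on a uniformly random graph. When $|U|=i<m$, the number of improving neighbours is binomial with parameters $n-i$ and $2^{-i}$. Hence

$$steps(m)=\sum_{i<m}\frac{n\,2^i}{n-i}=O(n^{1+\varepsilon}).$$

Read literally, the model would meet Karp's challenge [14] of finding such cliques in polynomial time. In fact greedy search stops near size $\log_2n$ [15]. The curves detect this failure and determine its exponent.

**Theorem 8.** *Assuming that a landscape has the table and curves of this clique landscape, it follows that $\sigma(m)$, $\sigma^+(m)$ and $D_m(h)$ are all of the form*

$$2^{-\frac{\varepsilon^2}{2}(\log_2n)^2+O(\log n\log\log n)}.$$

The proof is in Appendix D. It uses only the distributions of the numbers of better and worse neighbours.

## 7 Accepting Worse Neighbours

Suppose the whole profile distribution is known. Let $\Lambda$ be the minimum of $\mathbb Eg$ over functions $g$ of the profile such that

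$$0\le g\le1,\qquad g=1\text{ at cost }0,\qquad \mathbb E[1_ia_jg]=\mathbb E[1_ja_ig]\quad\text{for all }i<j.\tag{2}$$

This is a linear program, and $g=1$ is feasible. An *acceptance rule* $\alpha$ defines a search that tries a random neighbour $y$ of $x$ and moves there with probability $\alpha(f(x),f(y))$.

**Theorem 9.** *For the profile distribution of any landscape:*

1. *there is an acceptance rule whose search, from a uniform start, eventually reaches cost $0$ with probability at least $\Lambda$ on every landscape with this distribution;*
2. *some landscape with this distribution has $\beta=\Lambda$;*
3. *$\Lambda\ge G$, with equality if neighbouring costs always differ by exactly one.*

The proof is in Appendix E. Thus a search without memory has the best guaranteed success probability per start among all searches that move between neighbours. In the equality case of part 3, plain descent does too. The theorem gives no bound on the length of a run.

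Worse neighbours can be needed. Take a path with costs $1,0,2,1$ and a loop at each end. The constraints (2) force $g=1$, so $\Lambda=1$, although the last point is a local optimum.

## 8 The Impact of This Paper

The level model describes the benefit available when arrivals and departures agree. Without information on that agreement, its inputs guarantee at most a factor of two. Transfer curves supply the missing information, and the resulting bounds on the probability of eventual success cannot be improved.

Two questions remain. One is the exact worst case for a prescribed operator, such as bit flips or 2-opt. The other is the best guaranteed number of evaluations, as opposed to starts, for a given profile distribution.

## Appendix A. Proof of the bounds on descent

For $f(x)>0$, conditioning on the first improvement gives

$$a(x)h(x)=\sum_{y:f(y)<f(x)}P(x,y)h(y).$$

At a local optimum both sides are zero. Sum over the points of cost $k$ and use the symmetry of $P$:

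$$q^<(k)D_k(h)=\sum_{j<k}\mathbb E[1_ja_kh],\qquad\text{that is,}\qquad D_k(h)=\sum_j\nu(k,j)A_{kj}(h).\tag{3}$$

Now $A_{k0}(h)=1$. For $j>0$, Definition 2 and (1) place $A_{kj}(h)$ between $C_{kj}(D_j(h))$ and $C^+_{kj}(D_j(h))$. Both curves are nondecreasing, so induction gives $\sigma(k)\le D_k(h)\le\sigma^+(k)$.

At cost $j$ we have $1=a_j+a+\sum_{k>j}a_k$. Multiply by $h$, average over $S$ and apply (3):

$$\mathbb Eh=\sum_j\mathbb E[1_ja_jh]+2\sum_{k>0}q^<(k)D_k(h)\ge G.\tag{4}$$

For the time bounds, let $h_t(x)$ be the expectation of $\max\{0,1-T/t\}$ from $x$. Then $h_t(x)\le\Pr_x(T<t)$. If $a(x)>0$, write $T=W+T'$, where the wait $W$ for the first improvement has mean $1/a(x)$. Since

$$\max\{0,1-T/t\}\ge\max\{0,1-T'/t\}-W/t,$$

we obtain

$$a(x)h_t(x)\ge\sum_{y:f(y)<f(x)}P(x,y)h_t(y)-\frac1t.$$

This also holds at local optima. Summing as before gives

$$D_k(h_t)\ge\sum_j\nu(k,j)A_{kj}(h_t)-\frac{imp(k)}t.$$

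As $h_t\ge0$, induction gives $D_k(h_t)\ge\sigma_t(k)$. Finally,

$$\mathbb Eh_t\ge\mathbb E[ah_t]=\sum_{k>0}q^<(k)D_k(h_t).\qquad\blacksquare$$

## Appendix B. Proof that the bounds are attained

### B.1 Building a landscape from cells

Suppose we have finitely many *cells*, each with a cost. Let $Q$ be a symmetric nonnegative rational matrix on the cells, with total sum $1$ and row sums $m(c)$. Discard cells with $m(c)=0$.

Choose $N$ so that every $Nm(c)$ is an integer, and give cell $c$ that many points. For $x\in c$ and $y\in c'$, put

$$P(x,y)=\frac{Q(c,c')}{N\,m(c)\,m(c')}.$$

This matrix is symmetric and stochastic. A neighbour of a point in $c$ lies in $c'$ with probability $Q(c,c')/m(c)$.

### B.2 Proof of Theorem 2

For each cost $j>0$, cut $[0,1]$ at $\sigma(j)$ and at the breakpoints of all the curves $C_{kj}$. All the cuts are rational. For each resulting interval $[u,v]$, make a cell of cost $j$ with weights

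$$out=q^<(j)(v-u),\qquad in_k=q(k,j)\big(C_{kj}(v)-C_{kj}(u)\big),\qquad flat=0.$$

Here $in_k=0$ if $(k,j)$ is not a move. Colour the cell green if $v\le\sigma(j)$, and red otherwise. Add one further red cell of cost $j$, with

$$out=0,\qquad in_k=q(k,j)(1-C_{kj}(1)),\qquad flat=q(j,j).$$

Cost $0$ has one green cell, with $out=0$, $in_k=q(k,0)$ and $flat=q(0,0)$.

Fix $k>0$. The green cells of cost $k$ have total $out$ equal to $q^<(k)\sigma(k)$. The green cells of lower cost have total $in_k$ equal to

$$\sum_jq(k,j)C_{kj}(\sigma(j))=q^<(k)\sigma(k).$$

For red cells both totals are $q^<(k)(1-\sigma(k))$.

Let $c$ have cost $k$, and let $c'$ have lower cost and the same colour. Put

$$Q(c,c')=Q(c',c)=\frac{out(c)\,in_k(c')}{Y},$$

where $Y$ is the common total for that colour and that $k$. The entry is zero if $Y=0$. Put $Q(c,c)=flat(c)$, and make all other entries zero. The row sums are $m=out+flat+\sum_kin_k$, and they add to $1$. Apply B.1.

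In a cell of cost $j$, each point has $a=out/m$, $a_j=flat/m$, and $a_k=in_k/m$ for $k>j$. Summing over cells shows that the table is $q$. The cell $[u,v]$ has departure probability $v-u$ and arrival probability $C_{kj}(v)-C_{kj}(u)$. By convexity, the intervals are already in increasing order of $a_k/a$, for every $k$. So the curves are the prescribed ones.

Neighbours have the same colour, all points of cost $0$ are green, and no green point is a local optimum. Hence $h$ is the indicator of green, and $D_k(h)=\sigma(k)$. Adding the green weights gives $\mathbb Eh=\beta=G$.

For the second landscape, cut at $1-\sigma^+(j)$ and colour the intervals to its right green. The green cells of cost $j$ then have total $in_k$ equal to $q(k,j)C^+_{kj}(\sigma^+(j))$. The totals balance by the recursion for $\sigma^+$, and the same construction gives $D_k(h)=\sigma^+(k)$. ∎

### B.3 Proof of Lemma 3

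Let $d$ be a common denominator of the entries of $P$. By König's theorem, a nonnegative integer matrix with all row and column sums $d$ is a sum of $d$ permutation matrices. Let $\pi_1,\ldots,\pi_d$ be such permutations for $dP$, and let $\Pi$ be the group they generate. Since $P$ is symmetric, applying a random one of the $2d$ permutations $\pi_i^{\pm1}$ also produces a random neighbour.

Take $M=R|S|$ and the search space $\{1,\ldots,M\}\times\Pi$. A neighbour of $(\ell,\gamma)$ is $(\ell,\pi_i^{\pm1}\gamma)$. A problem is specified by a sequence $x_1,\ldots,x_M$ in which every point of $S$ occurs $R$ times. It gives $(\ell,\gamma)$ the cost $f(\gamma x_\ell)$.

The point $(\ell,\gamma)$ has the profile of $\gamma x_\ell$, and these images cover $S$ evenly. So every problem has the required profile distribution.

The orbits of $\Pi$ are the connected components of the landscape. Therefore exactly $\beta M$ indices $\ell$ carry a point of cost $0$. Choose the problem uniformly, and reveal $x_\ell$ whenever a point with index $\ell$ is evaluated. Finding one of those indices is sampling without replacement, whatever the algorithm does. It takes $(M+1)/(\beta M+1)$ distinct indices on average, which tends to $1/\beta$ as $R\to\infty$. ∎

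## Appendix C. Proof of the right-angle threshold

**Lemma 10.** *For every move, $C_{kj}\ge F_{\theta(k,j)}$. For $0\le b<\pi/2$, the function $F_b$ is convex.*

*Proof.* For $j=0$ both functions in the first claim are the identity. Otherwise, for $0\le g\le1$, write $D_j(g)=\cos^2\varphi$ and $A_{kj}(g)=\cos^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. Split the sum in Definition 3 using $1=g+(1-g)$. Applying Cauchy–Schwarz to each part gives

$$\cos\theta(k,j)\le\cos\varphi\cos\psi+\sin\varphi\sin\psi=\cos(\psi-\varphi).$$

So $\psi\le\varphi+\theta(k,j)$, which is the first claim.

The function $F_b$ is continuous and vanishes for $s\le\sin^2b$. At $s=\cos^2\varphi$, with $0<\varphi<\pi/2-b$, its derivative is

$$\frac{\sin(2\varphi+2b)}{\sin2\varphi}=\cos2b+\sin2b\,\cot2\varphi.$$

This is nonnegative and nondecreasing in $s$. ∎

### C.1 Proof of Theorem 5

Consider only costs reachable from $k$ by moves. For each move $(i,j)$ among them,

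$$\Theta(j)+\theta(i,j)\le\Theta(i)\le\Theta(k).$$

Lemma 10 and induction give $\sigma(i)\ge\cos^2\Theta(i)$.

For the time bound, write $\Theta=\Theta(k)$ and put

$$\varphi_i=\frac\pi4-\frac\Theta2+\Theta(i),\qquad e_i=\frac{\cos^2\varphi_i-\sigma_t(i)}{\sin2\varphi_i}.$$

Then $0<\varphi_0\le\varphi_i\le\varphi_k=\pi/2-\varphi_0$. Hence $\sin2\varphi_i\ge\cos\Theta$, with equality at $i=0$ and $i=k$.

For a move $(i,j)$, let $b=\varphi_i-\varphi_j$. Since $b\ge\theta(i,j)$, we have $C_{ij}\ge F_b$. The tangent to the convex function $F_b$ at $\cos^2\varphi_j$ gives

$$C_{ij}(\sigma_t(j))\ge\cos^2\varphi_i+\frac{\sin2\varphi_i}{\sin2\varphi_j}\big(\sigma_t(j)-\cos^2\varphi_j\big)=\cos^2\varphi_i-e_j\sin2\varphi_i.$$

Substituting into the recursion for $\sigma_t$ yields

$$e_i\le\frac{imp(i)}{t\cos\Theta}+\sum_j\nu(i,j)\,e_j.$$

Comparison with the recursion for $steps$ gives $e_k\le e_0+steps(k)/(t\cos\Theta)$. Also $e_0=-\sin^2\varphi_0/\cos\Theta$. Therefore

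$$\sigma_t(k)=\sin^2\varphi_0-e_k\cos\Theta\ge2\sin^2\varphi_0-\frac{steps(k)}t=1-\sin\Theta-\frac{steps(k)}t.$$

Theorem 1 completes the proof. ∎

### C.2 Proof of Theorem 6

The lower bounds follow from Theorem 1 and $C_{kj}\ge F_{b(k,j)}$.

To approach them, fix $\varepsilon>0$ and choose the curves in increasing order of $k$. For a move with $j>0$, the rational number $s=\sigma(j)$ is already determined. Write $b=b(k,j)$. Since $F_b(s)\le s$, there is a rational $y$ with

$$F_b(s)\le y\le\min\{s,\ F_b(s)+\varepsilon\}.$$

Let $C_{kj}$ be the polygon through $(0,0)$, $(s,y)$ and $(1,1)$, omitting the last vertex if $s=1$. It is admissible because $y\le s$. The cosine of its angle is $\sqrt{sy}+\sqrt{(1-s)(1-y)}$. The angle is therefore

$$\arccos\sqrt y-\arccos\sqrt s\le b.$$

Theorem 2 realises these curves with $D_k(h)=\sigma(k)$ and $\mathbb Eh=\beta=G$. Each $F_b$ is continuous, so $\sigma\to\sigma^*$ and $G\to G^*$ as $\varepsilon\to0$. ∎

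### C.3 Proof of Corollary 7

Here $\Theta(k)\le(k-1)c/n$ and $q^<(k)=p(k)k/n$ for $k>0$. Also $steps(k)\le n(1+\ln n)$.

Suppose that $1-\sin\Theta(k)\ge\eta>0$ and $\Theta(k)<\pi/2$ for all $k\le\kappa n$. Use the time limit $t=2n(1+\ln n)/\eta$. By Theorems 1 and 5, a uniform start succeeds within this limit with probability at least

$$\frac\eta2\sum_{0<k\le\kappa n}p(k)\frac kn.\tag{5}$$

If $c<\pi$, fix $\kappa\in(1/2,1)$ with $\kappa c<\pi/2$, and take $\eta=1-\sin\kappa c$. The sum in (5) tends to $1/2$, which proves part 1.

If $c>\pi$, take $\kappa=\pi/(2c)$ and $\eta=1-\cos(c/n)$. Then $t$ and $1/\eta$ are polynomial in $n$. By Stirling's formula, the sum in (5) is $2^{-(1-H(\kappa))n+O(\log n)}$. This gives the upper bound in part 2.

For the lower bound, apply Theorem 6 with $b(j+1,j)=c/n$ for $j>0$. Then $\sigma^*(k)=0$ for $k\ge\kappa n+1$, so

$$G^*\le2\sum_{k<\kappa n+1}p(k)=2^{-(1-H(\kappa))n+O(\log n)}.$$

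Choose a landscape with $\beta\le2G^*$ and apply Lemma 3. ∎

## Appendix D. Calculating the clique landscape

Let $n$ be large, and consider the level $|U|=i$, where $1\le i<m$. Write $\langle\cdot\rangle$ for the average over this level. Every point has exactly $i$ worse neighbours, so arrivals are uniform.

The number $X$ of improving neighbours is binomial with mean $\lambda=\lambda_i=(n-i)2^{-i}$. Hence $\langle r^X\rangle\le e^{\lambda(r-1)}$ for all $r>0$.

Take $0\le g\le1$, with departure share $s=\langle Xg\rangle/\lambda>0$ and arrival share $y=\langle g\rangle$. Jensen's inequality gives

$$r^{\lambda s/y}\le\frac{\langle g\,r^X\rangle}{y}\le\frac{e^{\lambda(r-1)}}y.$$

Set $r=\sqrt{s/y}$, take logarithms, and use $\ln r\ge1-1/r$. The result is

$$\lambda\big(\sqrt{s/y}-1\big)^2\le\ln(1/y).\tag{6}$$

Each move lowers the cost by one. So $\sigma(1)=\sigma^+(1)=1$, and each later step of either recursion replaces some $s$ by a corresponding $y$.

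Since $X\le n$, we always have $y\ge s\lambda/n\ge2^{-i-1}s$. All values of both recursions are therefore at least $2^{-m^2}$. At each step, (6) now gives

$$\big|\sqrt{s/y}-1\big|\le m/\sqrt\lambda.$$

For $\sigma$, this implies

$$\frac ys\ge\frac{\lambda}{(\sqrt\lambda+m)^2}\ge\frac{\min\{1,\lambda\}}{4m^2}.$$

For $\sigma^+$, it implies $y/s\le4$ when $\lambda\ge4m^2$. The maximising $g$ in (1) vanishes where $X=0$, so we also have $y\le\langle Xg\rangle=\lambda s$. Together these give

$$\frac ys\le4m^2\min\{1,\lambda\}.$$

Multiply over the levels and use $\sigma(m)\le D_m(h)\le\sigma^+(m)$. All three quantities lie within a factor $(4m^2)^m$ of $\prod_{i=1}^{m-1}\min\{1,\lambda_i\}$. The binary logarithm of this product is

$$-\sum_{i=1}^{m-1}\max\{0,\,i-\log_2n\}+O(m)=-\frac{\varepsilon^2}2(\log_2n)^2+O(\log n).\qquad\blacksquare$$

## Appendix E. Proof that an acceptance rule is optimal

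**Part 1.** By linear programming duality, there are multipliers $z_{ij}$ such that

$$\mathbb Eg+\sum_{i<j}z_{ij}\big(\mathbb E[1_ja_ig]-\mathbb E[1_ia_jg]\big)\ge\Lambda\tag{7}$$

for every function $g$ of the profile with $0\le g\le1$ and $g=1$ at cost $0$. Averaging over points of equal profile extends (7) to all such functions on $S$.

For $i<j$, put $w(i,j)=\max\{z_{ij},0\}$ and $w(j,i)=\max\{-z_{ij},0\}$. Put $w(i,i)=0$, and define

$$u(x)=\sum_iw(i,f(x))\,a_i(x),\qquad v(x)=\sum_jw(f(x),j)\,a_j(x).$$

The left side of (7) equals $\mathbb E[(1+u-v)g]$.

Let $\alpha$ be a positive multiple of $w$ with all entries at most $1$. Let $g(x)$ be the probability that its search from $x$ ever reaches cost $0$. Conditioning on one trial gives

$$v(x)g(x)\ge\sum_yP(x,y)\,w(f(x),f(y))\,g(y).$$

This is an equality if $f(x)>0$, and holds at cost $0$ because $g(x)=1$ there. Averaging and using symmetry gives $\mathbb E[vg]\ge\mathbb E[ug]$. Hence

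$$\mathbb Eg\ge\mathbb E[(1+u-v)g]\ge\Lambda.$$

**Part 2.** Take a rational optimal solution $g$ of (2). Split the probability of each profile into a green cell and a red cell, in proportions $g$ and $1-g$. Call their masses $m(c)$.

For one colour, let $Y_{ij}$ be the sum of $m(c)a_j(c)$ over its cells of cost $i$. By (2) and the symmetry of $q$, we have $Y_{ij}=Y_{ji}$ for both colours. For cells $c,c'$ of the same colour and costs $i,j$, put

$$Q(c,c')=\frac{m(c)a_j(c)\;m(c')a_i(c')}{Y_{ij}}.$$

The entry is zero if $Y_{ij}=0$ or the colours differ.

The construction in B.1 gives every point the profile of its cell. No red point is connected to cost $0$, so $\beta\le\Lambda$. Part 1 gives the reverse inequality.

**Part 3.** Theorem 1, applied to the landscape of part 2, gives $G\le\Lambda$.

Suppose neighbouring costs always differ by one, so that the costs are $0,\ldots,K$. Put $g=1$ at cost $0$ and $g=\sigma(K)$ at cost $K$. At each intermediate cost $j$, take a minimiser in the definition of $C_{j+1,j}(\sigma(j))$, averaged over points of equal profile.

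Then $A_{j+1,j}(g)=\sigma(j+1)=D_{j+1}(g)$ for every $j<K$. So $g$ satisfies (2), and it satisfies (3) in place of $h$. No neighbours have equal cost, so the calculation in (4) gives $\mathbb Eg=G$. Hence $\Lambda\le G$. ∎
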